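# Scalable Learning in Stochastic Games with Independent Chains: Without Fast Mixing, the Optimal Realized Regret Is $\tilde\Theta(T^{2/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player stochastic games in which each player controls its own Markov chain and the unknown rewards are observed only at the states and actions played. Existing $T^{-1/2}$ guarantees for these games assume that every policy mixes within $\tau$ steps. For a single player, a bound on the diameter can replace this assumption. We show that this fails for scalable multi-player learning, when the averaged Nikaido-Isoda gap is evaluated on the realized play. For $\tau\ge4$, we construct games with $O(\log^2T)$ players in which every algorithm has worst-case expected gap $\tilde\Omega(\min\{\sqrt{\tau/T},T^{-1/3}\})$. Each player has two actions, at most three states, constant diameter, and a dominant policy. The bound holds even for a coordinator that knows all transition matrices and observes every player. Under a one-step reachability assumption, independent players with unknown transitions match it, up to logarithmic factors and polynomial factors in $n$ and the local parameters. They need a common clock and must know the horizon and the constants in the assumptions. Under the same assumption, the coordinator can attain the rate $T^{-1/2}$ uniformly in $\tau$, but for games of the above local size the best constant is $2^{\Theta(n)}$.

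## I. Introduction

Stochastic games with independent chains model agents that have separate dynamics and coupled payoffs. Qin and Etesami [1] ask for learning algorithms in these games that are *independent*, *scalable*, and *convergent*. For arbitrary rewards, their algorithm reduces the averaged Nikaido-Isoda gap, which is the sum of the players' average regrets, at a square-root rate.

Their analysis makes two assumptions about each chain. The first is that every policy mixes within $\tau$ steps. The second is that every state can be reached from every state in one step, with probability bounded below, by some action. The second assumption bounds the diameter. For one player, it alone gives average regret $\tilde O(T^{-1/2})$ [5]. One may therefore expect the mixing time to be an artifact of the analysis. This matters in the applications of [1], where chains are often easy to steer but slow to mix.

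**I) Energy storage:** A battery can be charged or drained quickly at a cost, while its level barely moves when it is idle.

**II) Wireless networks:** A transmitter can change its configuration quickly at a cost, while a configuration that is left alone persists for a long time.

We show that the mixing time is not an artifact. Other players' slow chains can add noise on many time scales to a player's payoff. This noise changes nobody's incentives, yet it raises the total regret from order $T^{1/2}$ to order $T^{2/3}$, even if all players cooperate.

### A. Background and Related Work

Games with independent chains were studied in [4]. Etesami [2] bounded the averaged Nikaido-Isoda gap for known transitions, and Qin and Etesami [1] did so for unknown transitions. The strongest subsequent result we know is the fully online algorithm of [3]. It has average regret $\tilde O(T^{-1/2})$ under uniform ergodicity and a coverage assumption. That paper remarks that weaker communicating assumptions might suffice for other algorithms or objectives.

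The closest lower bound is due to Dekel, Ding, Koren, and Peres [7], following [6]. They proved that adversarial bandits with switching costs, and hence adversarial communicating Markov decision processes (MDPs), have regret $\tilde\Omega(T^{2/3})$. See [8], [9] for refinements and [10] for a matching MDP upper bound with known transitions. We take from [7] the idea of hiding a small reward difference under Gaussian noise on many scales. That Markov chains with a range of time scales can generate such noise is also known; see, for example, [11].

The bound of [7] does not apply to self-play. Its adversary picks an arbitrary function of time, whereas a game has fixed, deterministic reward functions. Moreover, a coordinator sees the sources of the noise, and can hold them in place or return them to earlier states. For a fixed number of players, coordination does restore the square-root rate (Proposition 1). Our task is to show that a polylogarithmic number of players defeats every such strategy.

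Our upper bound serves to establish tightness. It combines occupancy-measure mirror descent and confidence sets [1], [12], [13], dyadic updates and delayed conditioning as in [3], implicit exploration [14], batching [15], and regeneration by splitting [16].

### B. Contributions and Organization

Our results concern the gap evaluated on the states and actions actually played (Definition 2).

- With $O(\log^2T)$ players and $\tau\ge4$, the worst-case expected gap is $\tilde\Omega(\min\{\sqrt{\tau/T},T^{-1/3}\})$. This holds even with known transitions, full coordination, and dominant policies.
- Any guarantee $C(n)T^{-\beta}$ with $\beta>1/3$ that is uniform in $\tau$ requires $C(n)=2^{\Omega(n)}$. Under one-step reachability with bounded local parameters, a coordinator that knows the transitions attains $2^{O(n)}T^{-1/2}$.
- Under one-step reachability, independent players with unknown transitions match the first bound in $T$ and $\tau$. They use a common clock and know $T$ and the reachability constant. The rate $\sqrt{\tau/T}$ also uses knowledge of $\tau$, while the rate $T^{-1/3}$ needs no mixing assumption.

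The gap in [1] is evaluated on the stationary values of the current policies, so it does not charge for transients. We do not prove a lower bound for that quantity alone. Corollary 3 states exactly what follows for it.

Sections II and III define the model and the gap. Section IV constructs the hard games, and Section V proves the lower bound. Section VI gives the upper bounds, and Section VII concludes. The remaining lemmas are proved in Appendices A and B.

## II. Problem Formulation

A game is a tuple $(S_i,A_i,r_i,P_i)_{i=1}^n$ with the following components.

- $S_i$ and $A_i$ are the finite state and action sets of player $i$. Their products are $\mathbf S$ and $\mathbf A$.
- $r_i:\mathbf S\times\mathbf A\to[0,1]$ is the deterministic reward function of player $i$.
- $P_i(s_i'|s_i,a_i)$ is the transition matrix of player $i$.

At times $t=1,\dots,T$, the players are in states $s^t$, choose actions $a^t$, and receive $r_i(s^t,a^t)$. We number the assumptions as in [1].

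**Assumption 1 (independence).** The joint transition probability is $\prod_iP_i(s_i'|s_i,a_i)$.

**Assumption 2 (mixing).** For each player $i$ and each stationary policy $\pi_i$, the induced state transition matrix satisfies $\|(\nu-\nu')P^{\pi_i}\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all distributions $\nu,\nu'$ on $S_i$.

**Assumption 3 (reachability).** For some $\alpha>0$, we have $\sum_{a_i}P_i(s_i'|s_i,a_i)\ge\alpha$ for all $i,s_i,s_i'$.

Under Assumption 3, uniformly random actions reach any given state in at most $|A_i|/\alpha$ expected steps. Summing over $s_i'$ also shows that $|S_i|\le|A_i|/\alpha$.

**Definition 1.** In an *independent* algorithm, each player uses only its own states, actions, rewards, and private randomness, and the transition matrices are unknown. A *coordinated* algorithm knows all transition matrices, observes all players' states, actions, and realized rewards, and chooses the joint action. Both may know $T$. Neither knows the reward functions.

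Every independent algorithm is a special case of a coordinated one.

## III. A Dual Formulation and the Realized Gap

The occupancy measures of a transition matrix $P$ form the polytope
$$\Gamma(P)=\Big\{\rho\ge0:\ \sum_{s,a}\rho(s,a)=1,\ \ \sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'|s,a)\ \ \forall s'\Big\}.$$
Each $\rho$ has a state marginal $\nu$ and an induced policy $\pi(a|s)=\rho(s,a)/\nu(s)$, chosen arbitrarily where $\nu(s)=0$. Put
$$V_i(\rho)=\sum_{s,a}r_i(s,a)\prod_j\rho_j(s_j,a_j),\qquad \Psi(\rho',\rho)=\sum_i\big[V_i(\rho_i',\rho_{-i})-V_i(\rho)\big].$$
Under Assumptions 1 and 2, $V_i$ is the long-run payoff of the corresponding stationary policies [1], and $\Psi$ is the Nikaido-Isoda function. Let $\delta^t$ be the profile of point masses at the pairs $(s_i^t,a_i^t)$.

**Definition 2.** The *realized regret* of player $i$ and the *realized averaged Nikaido-Isoda gap* are
$$R_i=\max_{\rho_i\in\Gamma(P_i)}\sum_{t=1}^T\big[V_i(\rho_i,\delta^t_{-i})-r_i(s^t,a^t)\big],\qquad G_T=\frac1T\sum_iR_i=\max_{\rho'}\frac1T\sum_{t=1}^T\Psi(\rho',\delta^t).$$

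This definition needs no mixing assumption. For $n=1$, under Assumption 3, $R_1$ is the usual regret of average-reward reinforcement learning [5].

## IV. A Family of Hard Games

Fix integers $b\ge2$, $J\ge1$, and $T\ge b^{3J}$. Set
$$\lambda=b^J,\qquad m=\lceil10\log_2T\rceil,\qquad \epsilon=\frac{\sqrt{\lambda/(bT)}}{300\,m\,(J+1)^{3/2}},$$
and let $n\ge(J+1)m+1$. Note that $T\ge8$, $J+1\le\log_2T$, and $m\le11\log_2T$. Every player starts in state $0$.

### A. Transition Matrices

Player 1 has states $\{-1,0,+1\}$ and actions $\{-1,+1\}$.

- If $a_1=s_1$, the next state is $0$ with probability $1/(2\lambda)$ and is $a_1$ otherwise.
- If $a_1\ne s_1$, the next state is $0$ or $a_1$, each with probability $1/2$.

Every other player has states and actions $\{0,1\}$ and evolves by
$$s_i^{t+1}=s_i^t\oplus a_i^t\oplus\xi_i^t,$$
where $\oplus$ is addition modulo 2 and the $\xi_i^t$ are independent Bernoulli variables of mean $p_i$. Among these players, form disjoint groups $0,\dots,J$ of $m$ players each. In group $j$, let $p_i=b^{-j}/2$. For any remaining players, let $p_i=1/2$.

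### B. Reward Functions

Let $x_j\in\{0,1\}^m$ be the state of group $j$, and let $x=(x_0,\dots,x_J)$. The *level-$j$ cell* of $x$ is
$$c_j(x)=(j;x_j,\dots,x_J).$$
For $j<J$, its *parent* is $c_{j+1}(x)$. For a real function $f$ on cells, define $F(x)=\sum_{j=0}^Jf(c_j(x))$. Call $f$ *admissible* if $|F|\le1/4$ everywhere. Given an admissible $f$ and a sign $\theta\in\{-1,+1\}$, set
$$r_1=\tfrac12+F(x)+\epsilon\theta a_1-\tfrac18\mathbf 1\{s_1=-a_1\},\qquad r_i=\tfrac12-\tfrac18a_i\quad(i\ge2).$$
These rewards lie in $[0,1]$. Let $C$ be the number of times $t\le T$ at which some player pays the penalty $1/8$, and put
$$Z_\theta=2\epsilon\,\#\{t\le T:a_1^t\ne\theta\}+C/8\in[0,T].$$

**Lemma 1.** *These games satisfy Assumptions 1–3 with $\tau=2\lambda$ and $\alpha=1/2$. The policies $a_1\equiv\theta$ and $a_i\equiv0$ for $i\ge2$ are dominant, meaning that they are best responses to all stationary policies of the others. On every trajectory, $TG_T\ge Z_\theta$.*

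*Proof.* Assumptions 1 and 3 follow from the definitions. Every row of $P_1$ puts mass at least $1/(2\lambda)$ on state $0$. For $i\ge2$, every entry of $P_i$ is at least $1/(2\lambda)$. Thus every induced chain contracts by a factor of at most $1-1/(2\lambda)\le e^{-1/(2\lambda)}$.

The term $F(x)$ does not depend on player 1. The stated policies pay no penalty in stationarity, and they maximize $\epsilon\theta a_1$. They are therefore dominant and attain the maxima in Definition 2. Each wrong action of player 1 contributes $2\epsilon$ to $TG_T$, and each penalty contributes $1/8$. ∎

If $\rho^*$ is the dominant profile, the same argument gives $\Psi(\rho^*,\rho)>0$ for every other $\rho\in\prod_i\Gamma(P_i)$. This is the global stability condition of [1], on the unshrunk polytopes.

*Remark.* To make every induced chain irreducible, mix each row of $P_1$ with the uniform distribution, with weight $\zeta$. Assumptions 1–3 are preserved. For any algorithm, the law of play changes by at most $\zeta T$ in total variation, and the occupancy measure of each policy changes by $O(\zeta\lambda)$. For small $\zeta$, the bound of Theorem 1 therefore survives up to a factor of two.

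## V. Lower Bound on the Averaged Nikaido-Isoda Gap

**Theorem 1.** *Let $b\ge2$, $J\ge1$, $T\ge b^{3J}$, and $n\ge(J+1)m+1$, where $m=\lceil10\log_2T\rceil$. For every coordinated algorithm, some game of Section IV satisfies*
$$\mathbb E[G_T]\ \ge\ \frac{1}{1200\,m\,(J+1)^{3/2}}\sqrt{\frac{b^{J-1}}{T}}.$$

*Proof.* The only unknown part of the rewards at time $t$ is $F(x^t)+\epsilon\theta a_1^t$. We will show that its dependence on $\theta$ can be absorbed into few entries of $f$, unless many penalties are paid. Extend the algorithm arbitrarily to real-valued rewards, and let $\sigma^2=1/(64(J+1)^2m)$.

Define an auxiliary experiment with law $\mathbb Q_\theta$ and expectation $\mathbb E_\theta$. The chains and the algorithm run as before. When a cell $c$ is first visited, at time $t$, give it the label $\phi(c)=a_1^t$ and set
$$g(c)=\begin{cases}\phi(c)-\phi(\text{parent of }c)&\text{if }c\text{ has level below }J,\\ \phi(c)&\text{if }c\text{ has level }J.\end{cases}$$
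Then draw $W(c)\sim\mathcal N(\epsilon\theta g(c),\sigma^2)$ with fresh randomness. At each time $t$, the algorithm receives $\sum_jW(c_j(x^t))$ in place of $F(x^t)+\epsilon\theta a_1^t$.

The next two lemmas are proved in Appendix A. The first relates this experiment to an actual game.

**Lemma 2.** *For each $\theta$, there is an admissible $f$ such that the expectation of $Z_\theta$ in the game $(\theta,f)$ is at least $\mathbb E_\theta[Z_\theta]-2T^{-7}$.*

The second bounds the number of cells that carry information about $\theta$, however the chains are steered.

**Lemma 3.** *With the sum taken over visited cells,*
$$\mathbb E_\theta\sum_cg(c)^2\le150\,bm(J+1)\big(\mathbb E_\theta[C]+T/\lambda\big).$$

We claim that $\mathbb E_\theta[Z_\theta]\ge\epsilon T/2$ for some $\theta$. Suppose first that $\mathbb E_+[C]\ge T/\lambda$. Since $\lambda^3\le T$,
$$\mathbb E_+[Z_+]\ge T/(8\lambda)\ge\sqrt{\lambda T}/8\ge\epsilon T/2.$$

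Suppose instead that $\mathbb E_+[C]<T/\lambda$. The two experiments differ only in the conditional means of the variables $W(c)$. The chain rule for relative entropy and Lemma 3 give
$$\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)=\frac{2\epsilon^2}{\sigma^2}\,\mathbb E_+\sum_cg(c)^2\le38400\,\epsilon^2\,bm^2(J+1)^3\,\frac T\lambda<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$\mathbb Q_+(a_1^t=-1)+\mathbb Q_-(a_1^t=+1)\ge1/2\quad\text{for every }t.$$
Summing gives $\mathbb E_+[Z_+]+\mathbb E_-[Z_-]\ge\epsilon T$, which proves the claim.

By Lemmas 1 and 2, some game has $\mathbb E[G_T]\ge\epsilon/2-2T^{-8}$. For $T\ge8$,
$$\epsilon\ge\big(3300\sqrt T\log_2^{5/2}T\big)^{-1}\ge8T^{-8}.$$
The expected gap is therefore at least $\epsilon/4$. ∎

**Corollary 1.** *There is an absolute constant $c>0$ such that the following holds for $T\ge8$, $\tau\ge4$, and $n\ge12\log_2^2T$. For every coordinated algorithm, some game with $|S_i|\le3$ and $|A_i|=2$, satisfying Assumptions 1–3 with this $\tau$ and $\alpha=1/2$, has*
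$$\mathbb E[G_T]\ge\frac{c}{\log_2^{5/2}T}\min\Big\{\sqrt{\frac\tau T},\ T^{-1/3}\Big\}.\tag{1}$$

*Proof.* Take $b=2$ and $J=\lfloor\log_2\min\{\tau/2,T^{1/3}\}\rfloor$. Then $2\lambda\le\tau$ and $b^{J-1}\ge\min\{\tau,T^{1/3}\}/8$. ∎

**Corollary 2.** *Let $\beta>1/3$. Suppose that for every $T$, some coordinated algorithm guarantees $\mathbb E[G_T]\le C(n)T^{-\beta}$ on all $n$-player games with $|S_i|\le3$ and $|A_i|=2$ that satisfy Assumptions 1 and 3 with $\alpha=1/2$. Then $C(n)\ge2^{c_\beta n}$ for all large $n$, where $c_\beta>0$ depends only on $\beta$.*

*Proof.* Fix $J$ with $\delta:=\beta-\frac13-\frac1{6J}>0$. Take
$$k=\Big\lfloor\frac{n-1}{30J(J+1)}\Big\rfloor,\qquad b=2^k,\qquad T=b^{3J}.$$
Then $m=30Jk$, and Theorem 1 gives $C(n)\ge2^{3Jk\delta}/(1200\,m(J+1)^{3/2})$. ∎

We now return to the quantity studied in [1]. Suppose the players use, at time $t$, stationary policies with true occupancy measures $\rho^t$. Define
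$$\bar\Psi_T=\max_{\rho'}\frac1T\sum_t\Psi(\rho',\rho^t),\qquad E_T=\frac1T\sum_{t,i}\big[V_i(\rho^t)-r_i(s^t,a^t)\big].$$
The first is the averaged gap of [1], with equal weight on each time step and unshrunk deviations. The second is the amount by which the rewards collected fall short of the policies' stationary values.

**Corollary 3.** *For independent algorithms, (1) also holds for $\mathbb E[\bar\Psi_T]+\mathbb E[E_T]$, after adding one player with a single state and a single action.*

*Proof.* Give the added player the reward $1/2-F(x)$. It affects no other player's observations, so Corollary 1 still applies. In the sum over players, $F$ now cancels both from the realized rewards and from the values of the best deviations. Thus $\bar\Psi_T+E_T=G_T$. ∎

An independent algorithm can therefore beat (1) in the metric of [1] only by failing to collect the payoffs that this metric credits to it.

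## VI. Matching Upper Bounds

### A. An Independent Learning Algorithm

We describe one player and drop its index. All players divide time into the same episodes of length $L$. The algorithm has two modes:

- In *restart mode*, $L=\lceil T^{1/3}\rceil$.
- In *mixing mode*, $L=\lceil\tau\ln T\rceil$.

We may assume $L\le T$, since otherwise the bound below is trivial. Put
$$d=|S||A|,\qquad\Lambda=\ln(2|S|dT^2),\qquad N_*=2^{10}|S|\Lambda L,\qquad\gamma=\tfrac18\sqrt{L/T}.$$
The loss vector at time $t$ is $\ell_t(s,a)=1-r_i((s,s^t_{-i}),(a,a^t_{-i}))$. Only the played coordinate is observed.

*Confidence sets.* Let $N_k(s,a)$ count the visits to $(s,a)$ through episode $k$. Let $\bar P_N(\cdot|s,a)$ be the empirical next-state distribution of the first $N$ visits. The set $\mathcal P_k$ consists of the transition matrices $P'$ satisfying
$$\Big|\sqrt{P'(s'|s,a)}-\sqrt{\bar P_N(s'|s,a)}\Big|\le\sqrt{\Lambda/N}\tag{2}$$
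for all $s,a,s'$ and all powers of two $N\le N_k(s,a)$. If no such matrix satisfies Assumption 3, the player keeps its previous set, which initially contains all matrices.

The sets are nested and change at most $d(1+\log_2T)$ times. Since (2) restricts each entry to an interval, $\Omega_k=\bigcup_{P'\in\mathcal P_k}\Gamma(P')$ is a polytope. It is described by linear constraints on the variables $q(s,a,s')=\rho(s,a)P'(s'|s,a)$.

**Algorithm 1.**

1. Play uniformly for $\lceil8N_*|A|^2/(\alpha L)\rceil+1$ episodes. Number the episodes so that the last of these is episode $0$. Let $\rho_0$ minimize $\mathrm{KL}(\cdot\|\text{uniform})$ over $\Omega_{-1}$, and set $\hat\ell_0=0$.

2. For episode $k\ge1$, use the delayed iterate $z_k=\rho_{k-1}\in\Omega_{k-2}$, with state marginal $\nu_k$ and policy $\pi_k$.
   - In mixing mode, follow $\pi_k$ throughout. All steps are called *settled*.
   - In restart mode, choose $P^\sharp\in\mathcal P_{k-2}$ satisfying Assumption 3. Begin unsettled and play uniformly. After each unsettled transition $s\to s'$, become settled with probability $\alpha\nu_k(s')/\sum_aP^\sharp(s'|s,a)$. Once settled, follow $\pi_k$ until the episode ends.

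3. At the end of episode $k\ge1$, form
$$X_k(s,a)=\frac1L\sum_{\substack{t\text{ settled}\\ \text{in episode }k}}\ell_t(s,a)\mathbf 1\{(s_i^t,a_i^t)=(s,a)\},\qquad \hat\ell_k=\frac{X_k}{\max\{\rho_{k-1},\rho_k\}+2\gamma},$$
where the last operations are coordinatewise.

4. At the end of episode $k\ge0$, set
$$\rho_{k+1}=\arg\min_{\rho\in\Omega_k}\ \big\{\gamma\langle\rho,\hat\ell_k\rangle+\mathrm{KL}(\rho\|\rho_k)\big\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, $T\ge2$, and all players run Algorithm 1. In restart mode,*
$$\mathbb E[G_T]=\tilde O\Big(\sum_i\frac{|S_i||A_i|^2}{\alpha}\,T^{-1/3}\Big).$$
*If Assumption 2 also holds with a known $\tau\ge1$, then mixing mode gives the same bound with $\sqrt{\tau/T}$ in place of $T^{-1/3}$.*

*Proof.* Fix a player. Let $1,\dots,K$ be its complete episodes after Step 1, so that $K\le T/L$. Let $\mathcal F_k$ be the joint history through episode $k$, including the final states.

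Let $\mathsf P_k$ be the law of this player's path in episode $k$, conditional on $\mathcal F_{k-2}$. A path records the states, the actions, and which steps are settled. Choose $P^k\in\mathcal P_{k-2}$ with $z_k\in\Gamma(P^k)$. We compare $\mathsf P_k$ with an ideal law $\mathsf Q_k$ that uses the same decision rule.

- In mixing mode, $\mathsf Q_k$ starts from $\nu_k$ and uses the transitions $P^k$.
- In restart mode, it has the same initial law as $\mathsf P_k$. It uses $P^\sharp$ at unsettled steps and $P^k$ at settled steps.

Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance, and set
$$h_k=H(\mathsf P_k,\mathsf Q_k),\qquad\mathcal H=\sum_{k=1}^Kh_k^2,\qquad B=\sum_{k=1}^K\|\hat\ell_k\|_1,\qquad D=\sum_{k=1}^KH^2(\rho_{k-1},\rho_k).$$
Let $\bar\ell_k$ be the average of $\ell_t$ over episode $k$, and let $\varphi_k$ be the fraction of its steps that are unsettled. Against any $u\in\Gamma(P)$, the regret over these episodes is at most $L$ times
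$$\underbrace{\sum_k\big(\|X_k\|_1-\langle u,\hat\ell_k\rangle\big)}_{\text{Descent}}+\underbrace{\sum_k\langle u,\hat\ell_k-\bar\ell_k\rangle}_{\text{Bias}}+\underbrace{\sum_k\varphi_k}_{\text{Restart}}.$$

Let $\mathcal G$ be the event that $N_{-1}(s,a)\ge N_*$ for all pairs and that the true matrix $P$ satisfies every constraint (2). The following lemmas are proved in Appendix B.

**Lemma 4.** *We always have $D\le2d(1+\log_2T)+\gamma^2B/2$. On $\mathcal G$, for every $u\in\Gamma(P)$, $\ \mathrm{Descent}\le(\ln d+D+4\gamma^2B)/\gamma$.*

**Lemma 5.** *There is a random variable $Y\ge0$ with $\mathbb EY\le2\ln(1+d)$ such that $\mathrm{Bias}\le(Y+\mathcal H)/\gamma$ for every $u$. Moreover, $\mathbb EB\le2dK+\mathbb E\mathcal H/\gamma$. In restart mode, $\mathbb E[\mathrm{Restart}]\le2K|A|/(\alpha L)+2\mathbb E\mathcal H$.*

**Lemma 6.** *We have $\mathbb P(\mathcal G)\ge1-2/T$ and $\mathbb E\mathcal H\le O(|S|d\Lambda^2)+8\mathbb ED$.*

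Combining the three lemmas gives
$$\mathbb E\mathcal H\le O(|S|d\Lambda^2)+8\gamma^2dK+4\gamma\,\mathbb E\mathcal H.$$
Since $\gamma\le1/8$ and $\gamma^2K\le1/64$, each of $\mathbb E\mathcal H$, $\gamma^2\mathbb EB$, and $\mathbb ED$ is $O(|S|d\Lambda^2)$.

Step 1 and the final incomplete episode cost $O(|S||A|^2\Lambda L/\alpha)$. The complement of $\mathcal G$ contributes at most $2$ to the expected regret. In restart mode, the additional cost $2K|A|/\alpha$ is at most $2|A|\sqrt{LT}/\alpha$. Using $L/\gamma=8\sqrt{LT}$ and $|S|\le|A|/\alpha$, we obtain
$$\mathbb E[R_i]=O\big(\alpha^{-1}|S||A|^2\Lambda^2\sqrt{LT}\big).$$
Substituting $L$ and summing over players completes the proof. ∎

### B. The Square-Root Rate at an Exponential Price

**Proposition 1.** *Under Assumptions 1 and 3, some coordinated algorithm satisfies*
$$\mathbb E[G_T]=O\big(n|\mathbf S|^2|\mathbf A|^3\alpha^{-n}T^{-1/2}\big).$$
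*In particular, for $\beta=1/2$, the best constant $C(n)$ in Corollary 2 is $2^{\Theta(n)}$.*

*Proof.* Uniform joint actions reach each joint state in one step with probability at least $p=\alpha^n/|\mathbf A|$. Play them until every joint state-action pair has been seen. This takes $O(|\mathbf S||\mathbf A|^2/p)$ expected steps and reveals all reward functions.

Compute a Nash equilibrium of the multilinear game with payoffs $V_i$ on the polytopes $\Gamma(P_i)$. Let $\rho$ be the product of its components, and let $\nu$ be the state marginal of $\rho$. Then $\rho$ is an occupancy measure of the joint chain.

Give each joint pair $(s,a)$ exactly $\lfloor T\rho(s,a)\rfloor$ tokens. Using a token means playing $a$ in state $s$. For the analysis, sample each token's next state in advance, so that the tokens become the edges of a directed multigraph. Let
$$I=\sum_s\big(\mathrm{in}(s)-\mathrm{out}(s)\big)^+.$$
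The in-degree of $s$ has mean and variance at most $T\nu(s)$, and its out-degree is at least $T\nu(s)-|\mathbf A|$. Hence $\mathbb EI\le\sqrt{|\mathbf S|T}+|\mathbf S||\mathbf A|$.

Process the states $v$ in a fixed order. While $v$ has unused tokens, play uniformly until $v$ is reached. Then use tokens until arriving at a state $w$ that has none. If $w=v$, then $v$ is finished. If $w\ne v$, this trail reduces the positive excess of in-degree over out-degree at $w$, among unused edges, by one. The only excess it increases is that of $v$. Thus the total positive excess never exceeds $I$, and each $v$ needs at most $I+1$ trails. Reaching the start of a trail takes at most $1/p$ expected steps.

Let $N$ be the number of steps up to time $T$ that use no token. If all tokens are used, then $N\le|\mathbf S||\mathbf A|$. Altogether,
$$\mathbb EN=O\big(|\mathbf S|^2|\mathbf A|^2\sqrt T/p\big).$$
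The empirical counts are within $2N$ of $T\rho$ in $\ell_1$. The gain from any deviation is linear in these counts, has coefficients in $[-1,1]$, and is nonpositive at $T\rho$. Hence $R_i\le2N$. ∎

## VII. Conclusion

For scalable learning in games with independent chains and one-step reachability, the optimal realized gap is $\min\{\sqrt{\tau/T},T^{-1/3}\}$, up to logarithmic factors and polynomial factors in $n$ and the local parameters. The mixing assumption of [1] can thus be removed, at the price of changing the exponent from $1/2$ to $1/3$. Any better exponent that is uniform in $\tau$ costs a factor exponential in the number of players.

We have not optimized the dependence on $|S_i|$, $|A_i|$, and $\alpha$. Two further questions remain open here. One is whether independent players with unknown transitions can match Proposition 1. The other is whether $\bar\Psi_T$ alone admits a scalable square-root rate that is uniform in $\tau$.

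## Appendix A: Proof of Lemmas for Theorem 1

**Proof of Lemma 2.** Draw the values $f(c)$ independently from $\mathcal N(0,\sigma^2)$. In the auxiliary experiment, take $W(c)=f(c)+\epsilon\theta g(c)$. This produces the law $\mathbb Q_\theta$, because $f(c)$ is independent of everything that precedes its first use. The labels telescope, so
$$\sum_jW(c_j(x^t))=F(x^t)+\epsilon\theta\,\phi(c_0(x^t)).$$
Run the game $(\theta,f)$ with the same transition randomness and algorithmic randomness. If $x^1,\dots,x^T$ are distinct, then $\phi(c_0(x^t))=a_1^t$ at every time, and the two runs coincide.

The next state of group $0$ is uniform on $\{0,1\}^m$, whatever the history and actions. A repetition therefore has probability at most $T^22^{-m}\le T^{-8}$.

Let $n_0=(J+1)m$. Each of the $2^{n_0}$ values $F(x)$ is a centered Gaussian of variance $1/(64n_0)$. Thus $f$ is inadmissible with probability at most $2^{n_0+1}e^{-2n_0}\le2^{-n_0}\le T^{-8}$.

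Since $0\le Z_\theta\le T$, the run of the game satisfies
$$\mathbb E[Z_\theta\mathbf 1\{f\text{ admissible}\}]\ge\mathbb E_\theta[Z_\theta]-2T^{-7}.$$
Some admissible $f$ attains at least this value. ∎

**Proof of Lemma 3.** Mark time $1$. Mark a time $t\ge2$ if $a_1^t\ne a_1^{t-1}$ or if some player in a group played $1$ at time $t-1$. At an unmarked time, player 1 repeats its action, and $x$ has changed only through the noise $\xi$. Let $M$ be the number of marked times.

*Step 1: the number of marks.* Let $V=\#\{t\le T:s_1^t=0\}$. Since $s_1^t\in\{0,a_1^{t-1}\}$, each change of action by player 1 occurs in state $0$ or incurs a penalty. Hence $M\le1+V+2C$.

There are at most $V+C$ times with $a_1^t\ne s_1^t$, so the transition rule gives
$$\mathbb E_\theta V\le1+\frac T{2\lambda}+\frac12\mathbb E_\theta[V+C].$$
Therefore $\mathbb E_\theta V\le2+T/\lambda+\mathbb E_\theta C$. Since $T\ge\lambda$, it follows that
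$$\mathbb E_\theta M+T/\lambda\le5(\mathbb E_\theta C+T/\lambda).\tag{3}$$

*Step 2: a typical event.* Write $\xi_{(j)}^t$ for the noise vector of group $j$. Let $\mathcal E$ be the event that the following hold for all $0\le j\le J$.

(i) Whenever $r\le u\le T-b^j$,
$$x_j^u\oplus\xi_{(j)}^u\oplus\dots\oplus\xi_{(j)}^{u+b^j-1}\ne x_j^r.$$

(ii) In each window of $b^{j+1}$ consecutive times starting in $[1,T]$, at most $6bm$ of the noise variables of groups $j,\dots,J$ equal $1$.

In (i), the noise sum is independent of $(x^r,x^u)$. Its $m$ bits are independent, and each takes either value with probability at most
$$\tfrac12\big(1+(1-b^{-j})^{b^j}\big)\le\tfrac12(1+e^{-1})<2^{-1/2}.$$
So (i) fails with probability at most $(J+1)T^22^{-m/2}\le T^{-2}$.

In (ii), the count has mean at most $b^{j+1}m\sum_{l\ge j}b^{-l}/2\le bm$. By Chernoff's bound, (ii) fails with probability at most $(J+1)T2^{-6bm}\le T^{-2}$. Thus $\mathbb Q_\theta(\mathcal E^c)\le2T^{-2}$.

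*Step 3: away from marks, labels equal the current action.* Assume $\mathcal E$, and suppose that $(t-b^j,t]$ contains no marked time. Then $u=t-b^j\ge1$, and $x_j^t$ equals the left side of (i). The cell $c_j(x^t)$ was therefore first visited during $(u,t]$. Player 1's action is constant on that interval, so $\phi(c_j(x^t))=a_1^t$.

*Step 4: counting cells.* Assume $\mathcal E$. Consider a cell $c$ of level $j<J$ with $g(c)\ne0$, first visited at time $t$. Its parent's label differs from $a_1^t$. By Step 3, the last marked time $u\le t$ satisfies $t-u<b^{j+1}$. Charge $c$ to $u$.

Between $u$ and the next mark, $x$ moves only through noise. By (ii), at most $1+6bm\le7bm$ cells of level $j$ are charged to $u$. Each level below $J$ thus has at most $7bmM$ cells with $g(c)\ne0$.

For level $J$, start a new time interval at each mark and at each multiple of $b^{J+1}$. There are at most $M+T/\lambda$ intervals. By (ii), each meets at most $7bm$ cells of level $J$. Since $|g|\le2$, on $\mathcal E$ we have
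$$\sum_cg(c)^2\le28\,bm(J+1)(M+T/\lambda).$$
Off $\mathcal E$, the sum is at most $4(J+1)T$. Taking expectations and using (3) proves the lemma. ∎

## Appendix B: Proof of Lemmas for Theorem 2

The distance $H$ is a metric and does not increase under marginalization. It satisfies $H^2(p,q)\le\min\{\mathrm{KL}(p\|q),\|p-q\|_1\}$. For $0\le X\le c$, Minkowski's inequality gives
$$\sqrt{\mathbb E_pX}\le\sqrt{\mathbb E_qX}+\sqrt c\,H(p,q),\qquad\text{hence}\qquad\mathbb E_pX\le2\mathbb E_qX+2cH^2(p,q).\tag{4}$$
We also need a bounded form of the subadditivity of Hellinger distance (cf. [17]), whose proof we include.

**Lemma 7.** *Let $p,q$ be laws of a finite sequence, with conditional laws $p_t,q_t$ given the past. If $U=\sum_tH^2(p_t,q_t)\le1/8$ on every path, then $H^2(p,q)\le4\mathbb E_qU$.*

*Proof.* Put $u_t=H^2(p_t,q_t)$, and let $w$ be the law with conditionals $w_t=\sqrt{p_tq_t}/(1-u_t/2)$. Then
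$$H^2(p,q)=2-2\,\mathbb E_w\prod_t(1-u_t/2)\le\mathbb E_wU.$$
Also $\mathrm{KL}(w_t\|p_t)+\mathrm{KL}(w_t\|q_t)=-2\ln(1-u_t/2)\le2u_t$. The chain rule gives $H^2(w,q)\le2\mathbb E_wU$. By (4), $\mathbb E_wU\le2\mathbb E_qU+\frac12\mathbb E_wU$. ∎

**Proof of Lemma 4.** Let $y'$ minimize $\mathrm{KL}(\cdot\|y)$ over a closed convex set, with a finite minimum. Csiszár's inequality [18] implies that $\mathrm{KL}(u\|y')\le\mathrm{KL}(u\|y)$ for every $u$ in that set. In particular, $\mathrm{KL}(u\|\rho_0)\le\ln d$ on $\Omega_{-1}$. Since the sets $\Omega_k$ are nested, induction shows that every update has a finite minimum.

Both $\rho_k\hat\ell_k$ and $\rho_{k-1}\hat\ell_k$ are at most $1$ coordinatewise. Apply Csiszár's inequality with $y\propto\rho_ke^{-\gamma\hat\ell_k}$, and use $e^{-v}\le1-v+v^2/2$ for $v\ge0$. For $u\in\Omega_k$, this gives
$$\mathrm{KL}(u\|\rho_{k+1})\le\mathrm{KL}(u\|\rho_k)+\gamma\langle u-\rho_k,\hat\ell_k\rangle+\tfrac{\gamma^2}2\|\hat\ell_k\|_1.\tag{5}$$
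If $\Omega_k=\Omega_{k-1}$, taking $u=\rho_k$ yields $H^2(\rho_k,\rho_{k+1})\le\gamma^2\|\hat\ell_k\|_1/2$. At each of the at most $d(1+\log_2T)$ other indices, we use $H^2\le2$. This proves the bound on $D$.

By the definition of $\hat\ell_k$,
$$\|X_k\|_1=\langle\rho_k,\hat\ell_k\rangle+\langle(\rho_{k-1}-\rho_k)^+,\hat\ell_k\rangle+2\gamma\|\hat\ell_k\|_1.$$
Since $(v-w)^+\le2\sqrt v\,|\sqrt v-\sqrt w|$, Cauchy–Schwarz bounds the middle term by
$$2H(\rho_{k-1},\rho_k)\|\hat\ell_k\|_1^{1/2}\le H^2(\rho_{k-1},\rho_k)/\gamma+\gamma\|\hat\ell_k\|_1.$$
On $\mathcal G$, every $u\in\Gamma(P)$ lies in all the sets $\Omega_k$. Summing (5) over $k=0,\dots,K$ and adding these estimates proves the bound on Descent. ∎

**Proof of Lemma 5.** At each time in episode $k$,
$$\mathsf Q_k(\text{the step is settled and its pair is }(s,a))\le z_k(s,a).\tag{6}$$
In mixing mode, this follows from stationarity. In restart mode, each unsettled step is followed by settling at $s'$ with probability $(\alpha/|A|)\nu_k(s')$, regardless of the past. Given the settling time, the rest of the ideal path is therefore stationary, which gives (6). The expected number of unsettled steps under $\mathsf Q_k$ is at most $|A|/\alpha$. Applying (4) to $\varphi_k$ proves the bound on Restart.

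Next, $\|\hat\ell_k\|_1$ is at most
$$\frac1L\sum_{t\text{ settled}}\frac1{z_k(s_i^t,a_i^t)+2\gamma}.$$
This variable is bounded by $1/(2\gamma)$, and its mean under $\mathsf Q_k$ is at most $d$ by (6). Thus (4) gives $\mathbb E[\|\hat\ell_k\|_1|\mathcal F_{k-2}]\le2d+h_k^2/\gamma$, which proves the bound on $\mathbb EB$.

It remains to bound Bias. Because of the delay, $\mathcal F_{k-2}$ determines every player's decision rule in episodes $k-1$ and $k$. These rules use only local states and private randomness. By Assumption 1, the players' paths in episode $k$ are independent given $\mathcal F_{k-2}$.

Condition on $\mathcal F_{k-2}$ and on the other players' paths in episode $k$. This fixes the vectors $\ell_t$ and leaves our player's law equal to $\mathsf P_k$. Fix a pair $(s,a)$ and suppress it from the notation. By (4), (6), and Cauchy–Schwarz,
$$\mathbb E_{\mathsf P_k}X_k\le\Big(\sqrt{z_k\bar\ell_k}+h_k\Big)^2\le(z_k+\gamma)\big(\bar\ell_k+h_k^2/\gamma\big).$$
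For $v=\gamma/(z_k+2\gamma)$, we have $e^v-1\le v/(1-v)=\gamma/(z_k+\gamma)$. Since $0\le X_k\le1$,
$$\mathbb E_{\mathsf P_k}e^{vX_k}\le\exp\big((e^v-1)\mathbb E_{\mathsf P_k}X_k\big)\le\exp(\gamma\bar\ell_k+h_k^2).$$
Now $\gamma\hat\ell_k\le vX_k$. Hence $Y_k=\gamma(\hat\ell_k-\bar\ell_k)-h_k^2$ is $\mathcal F_k$-measurable and satisfies $\mathbb E[e^{Y_k}|\mathcal F_{k-2}]\le1$.

Iterate this separately over odd and even $k$. Cauchy–Schwarz then gives $\mathbb E\exp(\frac12\sum_kY_k)\le1$. Let $Y$ be the positive part of $\max_{s,a}\sum_kY_k(s,a)$. Then $\mathbb Ee^{Y/2}\le1+d$, so $\mathbb EY\le2\ln(1+d)$ by Jensen's inequality. By construction, $\gamma\cdot\mathrm{Bias}\le Y+\mathcal H$. ∎

**Proof of Lemma 6.** Chernoff's bound and $\mathrm{KL}\ge H^2$ show that $P$ violates a given constraint (2) with probability at most $2e^{-\Lambda}$. A union bound gives total failure probability at most $1/T$.

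During Step 1 of the algorithm, every time after the first visits any given pair with conditional probability at least $\alpha/|A|^2$. Thus $N_{-1}(s,a)$ dominates a binomial variable of mean at least $4N_*$. Some count is below $N_*$ with probability at most $de^{-N_*}\le1/T$. This proves $\mathbb P(\mathcal G)\ge1-2/T$.

Let $\chi_k$ indicate that all counts $N_{-1}$ are at least $N_*$ and that $P$ satisfies (2) through episode $k-2$. It is $\mathcal F_{k-2}$-measurable and nonincreasing in $k$. When $\chi_k=1$, every $P'\in\mathcal P_{k-2}$ satisfies
$$H^2\big(P(\cdot|s,a),P'(\cdot|s,a)\big)\le w_k(s,a):=\frac{8|S|\Lambda}{N_{k-2}(s,a)}\le\frac1{128L}.$$
In that case, let $U_k\le1/128$ be the sum of $w_k$ along the path in episode $k$, and let $e_k=\mathbb E_{\mathsf Q_k}U_k$. When $\chi_k=0$, set $U_k=e_k=0$. By (4),
$$e_k\le2\,\mathbb E[U_k|\mathcal F_{k-2}]+h_k^2/64.\tag{7}$$
When $\chi_k=1$, we also have $N_k\le N_{k-2}+2L\le2N_{k-2}$. Therefore
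$$\sum_kU_k\le16|S|\Lambda\sum_{s,a}\sum_{k:\chi_k=1}\frac{N_k(s,a)-N_{k-1}(s,a)}{N_k(s,a)}\le16|S|d\Lambda\ln T.\tag{8}$$

We claim that, for $k\ge2$ with $\chi_k=1$,
$$h_k^2\le16(e_k+e_{k-1})+4H^2(z_{k-1},z_k)+8/T.\tag{9}$$
In restart mode, Lemma 7 directly gives $h_k^2\le4e_k$.

In mixing mode, let $\mathsf P_k^\circ$ be the path law under the true matrix and $\pi_k$, started from $\nu_k$. Lemma 7 gives $H(\mathsf P_k^\circ,\mathsf Q_k)\le2\sqrt{e_k}$. Let $\mu$ be the initial law of $\mathsf P_k$, and let $\mu'=\nu_{k-1}(P^{\pi_{k-1}})^L$. Assumption 2 gives
$$H^2(\mu,\mu')\le2e^{-L/\tau}\le2/T.$$
Comparing the final states under $\mathsf P_{k-1}^\circ$ and $\mathsf Q_{k-1}$ gives $H(\mu',\nu_{k-1})\le2\sqrt{e_{k-1}}$. Finally, $H(\mathsf P_k,\mathsf P_k^\circ)=H(\mu,\nu_k)$. The triangle inequality now yields
$$h_k\le\sqrt{2/T}+2\sqrt{e_{k-1}}+H(z_{k-1},z_k)+2\sqrt{e_k},$$
and squaring proves (9).

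We have $h_1^2\le2$, and the episodes with $\chi_k=0$ contribute at most $2K\,\mathbb P(\mathcal G^c)\le4$ to $\mathbb E\mathcal H$. Summing (9) and using (7) gives
$$\mathbb E\mathcal H\le14+64\,\mathbb E\sum_kU_k+\tfrac12\mathbb E\mathcal H+4\,\mathbb ED.$$
Together with (8), this proves the lemma. ∎
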